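# Pricing Data Privacy Without Leaking It: Endogenous Preferences, Random Stopping, and Exact Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A market for data privacy pays owners for what differentially private algorithms reveal. If an owner's privacy preference depends on his datum, his messages and his decision to leave can reveal the datum too. We call a market *silent* if the law of its public history is the same for all data. This is exactly the condition under which the usual composition bound always covers the market itself.

We prove that, in long relationships, incentives add a vanishing cost per period to silence. We assume finitely many data values and privacy levels, and bounded preferences that evolve independently across owners. The Markov kernels are known, time-homogeneous, and depend on the datum and on its use. They have continuous positive densities and satisfy a linear independence condition. Every silent $T$-period plan, even one that needs obedient owners, is then asymptotically matched by a market that is exactly silent, is exactly incentive compatible against joint deviations in reporting and stopping, and pays only a fixed fee. The market closes at a random time, which exceeds $T$ with vanishing probability. For a fixed number of owners, this determines the optimal profit of silent markets up to $O(T^{2/3}\log^{1/3}T)$.

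The unbounded closing time cannot be dropped in general. In an example with four data values, no silent incentive compatible market of bounded duration makes a profit, while ours makes a profit linear in $T$.

## 1 Introduction

Differential privacy [2] gives a unit in which privacy can be traded. A buyer who runs an $\epsilon$-differentially private algorithm can compensate each data owner according to $\epsilon$ [3]. When she uses the data repeatedly, the privacy parameters add up.

Zhang and Zhu [1] built a dynamic market on this accounting. An owner's preference for privacy has an intrinsic part, which is a fresh shock, and an instrumental part, which is shaped by earlier uses of his data. Each period he reports his preference and decides whether to stop. Reports and departures are made public.

In [1] the preference process does not depend on the owner's datum. Yet the harm from exposure is likely to depend on what is exposed, and then the market becomes a second channel of leakage. If preferences are independent draws from distinct, datum-dependent laws, truthful reports identify the datum with an error probability that is exponentially small in the number of periods. This happens however small the purchased values of $\epsilon$ are.

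The buyer can close this channel by ignoring preferences, but then she cannot use the data when it is cheap. Obedient owners would let her do better. Each could say how his current preference ranks among those of people with the same datum, which reveals nothing about the datum. Strategic owners pose a harder problem. All of them face the same terms, and each does what is best for him. Their choices must nevertheless have the same distribution for every datum, after every history.

We show that strategic owners can be led to do asymptotically as well as obedient ones. The buyer keeps a public account for every datum that an owner *might* have. To each account she credits the prices that would make that datum behave as desired. These prices are never paid. Instead, she arranges the last periods so that every account reaches a predetermined total in expectation, whatever the owner does. The prices then induce the same choices as a fixed fee.

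Our contributions are as follows.

1. We show that silence is necessary and sufficient for the composition bound to cover the public history along with the outputs, for every choice of private algorithms (Proposition 1).
2. For finite sets of data values and levels, and known kernels satisfying Assumptions 1 and 2, we implement every silent plan up to a vanishing error per period. Silence and incentive compatibility are exact, exit is free, and the closing time is random (Theorem 1).
3. Under the same assumptions, we determine the optimal profit of silent markets up to a sublinear term. For memoryless preferences it is given by a one-period problem in which owners reveal only their intrinsic shocks (Theorem 2).
4. For memoryless preferences satisfying a geometric condition, we show that silent incentive compatible markets of bounded duration gain nothing from eliciting preferences (Theorem 3).

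### Organization

Section 2 discusses earlier work, and Section 3 gives background. Section 4 sets up the market. Section 5 states the main theorem and constructs the mechanism. Section 6 treats optimal profit and bounded duration, and Section 7 concludes. Table 1 collects the notation. Proofs are in the appendices.

## 2 Related Work

Ghosh and Roth [3] identified the correlation between valuations and data as a central obstacle to buying privacy. They proved an impossibility theorem for unbounded valuations, which Nissim, Vadhan and Xiao [4] strengthened. Our preferences are bounded and have known laws, so those theorems do not apply.

The closest work is by Fleischer and Lyu [5]. In a one-period Bayesian model, they offer datum-dependent prices that every datum accepts with the same probability. Their payments depend on the verified datum and are protected by noise. Our shadow prices are a dynamic version of their prices. We show how to obtain the incentives without making those payments, so that neither verification nor any additional privacy loss is needed.

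Strack and Yang [6] characterize signals that are independent of a protected attribute in terms of reordered quantiles. Related information structures are studied in [7, 8], and perfect privacy for Markov sources in [9]. These works do not require the privacy-preserving signal to be a best response of the person it describes. Our benchmark for memoryless preferences is an application of the quantile idea of [6]. The representation of preferences by uniform shocks follows Eső and Szentes [10]. Eilat, Eliaz and Mu [11] study static screening with a bound on what the designer learns.

Linking many decisions can replace monetary incentives [12, 13]. The quotas used there restrict frequencies of reports. We need the entire law of the history to be identical under several hidden kernels.

Our construction borrows continuation promises from Abreu, Pearce and Stacchetti [14], and their indexing by an unknown state from Fudenberg and Yamamoto [15]. It also uses enforcement on tangent hyperplanes [16], Blackwell's steering argument [17], and review phases [18]. The new steps are Proposition 2, which supplies enforcement in every direction for controlled hidden Markov preferences, and a fixed point that makes the resulting settlement exact.

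## 3 Preliminaries

### 3.1 Differential Privacy

Let $\mathbb D$ be a finite set of data values. A randomized algorithm is *$\epsilon$-differentially private* if changing one record changes the probability of any set of outputs by a factor of at most $\exp(\epsilon)$. For a sequence of algorithms, these factors multiply [2].

Following [1, 3], an owner with preference $v$ whose record is used at level $e$ suffers the loss
$$\ell(v,e)=v\,x(e),\qquad x(e)=\exp(e)-1 .$$
On $\mathbb R^{\mathbb D}$ we use the Euclidean norm $|\cdot|$, and $\mathbb B(y,r)$ is the closed ball. For probability measures, $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

### 3.2 A One-Stage Market

Suppose that an owner accepts ($m=1$) or refuses ($m=0$) one use with $x(e)=1$. Let $Q_d$ be the continuous, strictly increasing quantile function of his preference when his datum is $d$. As in [5], the price $Q_d(q)$ makes him accept with probability $q$. His expected loss is then $C_d(q)=\int_0^qQ_d$. Adding a lump sum so that he breaks even gives the payment
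$$p_d(m)=C_d(q)+(m-q)\,Q_d(q).$$

Now fix weights $\lambda\in\mathbb R^{\mathbb D}$ of arbitrary signs, and let $q$ maximize $\sum_d\lambda_dC_d(q)$. If $q$ is interior, then $\sum_d\lambda_dQ_d(q)=0$. Otherwise only one message is needed. In both cases $\sum_d\lambda_dp_d(m)$ equals the maximum, whichever available message is sent. Thus the buyer can control any one linear combination of the accounts with certainty. Section 5 builds on this observation.

## 4 Dynamic Data Privacy Market Model

There is one buyer (she) and there are $n$ owners (he). Owner $i$ knows his datum $d_i\in\mathbb D$. The set $\mathcal E\subset\mathbb R_+$ of privacy levels is finite, and contains $0$ and some $\epsilon^*>0$.

In each period $t=0,1,\dots$ the buyer chooses a common level $\epsilon_t\in\mathcal E$ and a set of records to use. The *allocation* $\mathbf e_t$ has $e_{i,t}=\epsilon_t$ if record $i$ is used, and $e_{i,t}=0$ otherwise. Her benefit is $g(\mathbf e_t)\in[0,\bar g]$ for $t<T$, where $g(\mathbf 0)=0$. Later uses bring her no benefit, but they still cause losses. Payoffs are quasilinear and undiscounted.

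### 4.1 Preference Dynamics

Preferences lie in $V=[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$. Given the data and the past, they are drawn independently across owners:
$$v_{i,0}\sim f^0_{d_i},\qquad v_{i,t+1}\sim K_{d_i,e_{i,t}}(\cdot\mid v_{i,t}).$$
The *instrumental kernels* $K_{d,e}$ and the initial laws are common knowledge. The quantile of each draw is the owner's *intrinsic shock*, which is uniform on $[0,1]$. Unlike those of [1], our kernels depend on the datum, are time-homogeneous, and depend directly on the latest level only. They need not be monotone.

**Assumption 1.** Each $K_{d,e}$ has a continuous, strictly positive density on $V\times V$. Each $f^0_d$ is a continuous, strictly positive density on $V$.

Hence there is $\kappa\in(0,1]$ with $\|K_{d,e}(\cdot\mid v)-K_{d,e}(\cdot\mid v')\|\le1-\kappa$ for all arguments. Let $\pi_d$ be the invariant law of $K_{d,0}$. For a finite, possibly empty, sequence of levels $w=(e_1,\dots,e_k)$, let $Q^w_d$ be the quantile function of $\pi_dK_{d,e_1}\cdots K_{d,e_k}$.

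**Assumption 2.** If $\sum_d\lambda_dQ^w_d\equiv0$ for every $w$, then $\lambda=0$.

Note that $Q_d^w(1)=\bar v$ always. So when the datum is one bit, Assumption 2 says only that some sequence of uses makes the law of the preference depend on the bit.

Preferences are *memoryless* if $K_{d,e}(\cdot\mid v)$ always has density $f^0_d$. In that case we write $Q_d$ for $Q_d^w$.

### 4.2 Stopping and Dynamic Incentive Compatibility

At a public history $h$, each owner observes his preference. He may then leave, in which case his record is never used again and he has no further transfers. Otherwise he sends a message from a finite set $M_i(h)$. Messages are simultaneous.

The buyer then draws an outcome from a finite lottery that depends on $h$ and the messages. The outcome specifies the allocation, payments, a signal, and whether the market closes. Messages, departures and outcomes are all public. The buyer commits to these rules, and the rules never consult the data.

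A *market* consists of such rules and of a prescribed, possibly randomized, strategy $\chi_{i,d}$ for each owner and datum. We require that its duration $\tau$ be almost surely finite, and that total losses and payments be integrable.

**Definition 1 (DIC).** A market is *dynamically incentive compatible* if, for every data profile and after every history, no owner gains by any joint change of his messages and his stopping decision.

Beliefs follow Bayes' rule where it applies. In the markets that we construct, it determines all beliefs about the remaining owners. Our upper bounds use optimality only at the start.

### 4.3 Silence

**Definition 2.** A market is *silent* if the law of its complete public history is the same for every data profile.

Suppose that in each period the buyer runs an $\epsilon_t$-differentially private algorithm on the selected records. As in [1], the outputs do not feed back into the market. For data profiles $\mathbf d,\mathbf d'$ that differ only in record $i$, the intended guarantee is
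$$\Pr\nolimits_{\mathbf d}(h,O)\le\exp\Big(\sum_te_{i,t}(h)\Big)\Pr\nolimits_{\mathbf d'}(h,O)\tag{1}$$
for every complete public history $h$ and every set $O$ of output sequences.

**Proposition 1.** The guarantee (1) holds for every choice of private algorithms if and only if the market is silent.

*Proof:* See Appendix A. □

We will repeatedly use the following fact. The joint probability of a public history and the private histories is the product of the buyer's lottery probabilities and one factor for each owner. Given $h$, the private histories are therefore independent. Moreover, the conditional law of owner $i$'s private history depends only on his own datum and strategy.

Consequently, a market is silent exactly when, at each history reached, the law $\nu_i(\cdot\mid h)$ of each owner's message does not depend on his datum. Here leaving counts as a message. Each owner can then treat the others' messages as chance moves.

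### 4.4 The Buyer's Mechanism Design Problem

Let $\mathrm{OPT}_T$ be the supremum of expected benefit minus payments over silent DIC markets.

A *silent plan* $P$ is a silent $T$-period market with no payments and no incentive requirement. Let $G^P$ be its expected benefit, and let $C^P_{i,d}$ be the expected loss of owner $i$ with datum $d$. Expected payments in a silent market cannot depend on the datum, so they must cover the largest of these losses. The benchmark is therefore
$$\Phi_T=\sup_P\Big\{G^P-\sum_i\max_dC^P_{i,d}\Big\}.\tag{2}$$

## 5 Characterization of Silent DIC Markets

The first $T$ periods of any silent market form a silent plan. Our main theorem is an approximate converse.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There is a constant $A$, depending only on $V$, $\mathcal E$ and the kernels, with the following property. Let $P$ be a silent $T$-period plan for $n$ owners. Let $L$ be an integer with $A\le L\le(T/A)^{1/3}$, and put $\eta=An\exp(-T/(AL^3))$. Then there is a silent DIC market in which nobody leaves, such that:

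(i) the only payment to owner $i$ is a constant fee $\rho_i$, paid at closing, with $0\le\rho_i\le\max_dC^P_{i,d}+AT/L$;

(ii) the expected total loss of owner $i$ with datum $d$ is at most $C^P_{i,d}+AT/L$;

(iii) the expected benefit is at least $(1-A/L-\eta)\,G^P$;

(iv) $\mathbb E\tau<\infty$ and $\Pr(\tau>T)\le\eta$.

*Proof:* See Appendix G. □

The rest of this section constructs the market. Put
$$\bar x=\max_{e\in\mathcal E}x(e),\qquad B_0=\bar v\bar x/\kappa,\qquad B=3B_0 .$$

### 5.1 Shadow Prices

Consider one owner who cannot leave. A *one-owner tree* is a finitely branching rooted tree. At an inner node $h$, he picks $m\in M(h)$. Chance then picks a child $h'$ with probability $\sigma(h'\mid h,m)$. The child records $m$ and the level $e(h')$ used in that period. A *rest node* has a single message, and all its children have level $0$.

A *block* is such a tree in which all chance probabilities are positive and all paths have the same finite length. A *law* on a block is a distribution on leaves under which the chance moves have their prescribed conditional probabilities. Laws form a polytope. Every strategy induces a law, and every law is induced by a strategy that ignores preferences. To *prune* a block to a law $\nu$ is to delete the messages that $\nu$ never uses.

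Let $C_d(\nu;\mu)$ be the infimum of the expected loss of datum $d$ over strategies that induce $\nu$, when the first preference has law $\mu$. Write $C_d(\nu)=C_d(\nu;\pi_d)$ and $C(\nu)=(C_d(\nu))_{d\in\mathbb D}$.

Assumption 1 is in force in Lemmas 1–5 and Proposition 2.

**Lemma 1.** For all $\mu$ and $\mu'$, we have $|C_d(\nu;\mu)-C_d(\nu;\mu')|\le B_0$.

*Proof:* See Appendix B. □

Let $\mathcal U_d$ be the set of functions $U:V\to\mathbb R$ with $\int U\,d\pi_d=0$ and
$$|U(v)-U(v')|\le\bar x|v-v'|+B_0\max_e\|K_{d,e}(\cdot\mid v)-K_{d,e}(\cdot\mid v')\|.\tag{3}$$
The right side is at most $B_0$, so both the oscillation and the supremum norm of $U$ are at most $B_0$. The set $\mathcal U_d$ is convex, and it is compact by the Arzelà–Ascoli theorem.

**Definition 3.** Fix a one-owner tree, a datum $d$, and a root law of full support on $V$. Fix also *targets* $\nu(\cdot\mid h)$ of full support on each $M(h)$. A *shadow system* consists of functions $U_h\in\mathcal U_d$ at all nodes, together with prices $p_h(m)$ and probability measures $\gamma_h$ on $V\times M(h)$ at inner nodes. They must satisfy two conditions.

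(S1) The marginals of $\gamma_h$ are $\mu_h$ and $\nu(\cdot\mid h)$. Here $\mu_h$ is the root law at the root, and $\mu_{h'}=\int K_{d,e(h')}(\cdot\mid v)\,\gamma_h(dv\mid m)$ at a child $h'$ that records $m$.

(S2) For all $(v,m)$ we have $U_h(v)\ge p_h(m)+J_h(v,m)$, with equality $\gamma_h$-almost surely, where
$$J_h(v,m)=\sum_{h'}\sigma(h'\mid h,m)\big[-\ell(v,e(h'))+(K_{d,e(h')}U_{h'})(v)\big].$$

Every $\mu_h$ has full support. By continuity, (S2) then gives $U_h(v)=\max_m[p_h(m)+J_h(v,m)]$ for every $v$.

**Lemma 2.** Every shadow system has the following properties.

(a) $|p_h(m)|\le B$.

(b) From any node and preference, and under any strategy, the process
$$X_t=\sum_{k<t}\big[p_{h_k}(m_k)-\ell(v_k,e_k)\big]+U_{h_t}(v_t)$$
is a supermartingale. There is a strategy $\chi$ that always makes it a martingale. When $\chi$ is played from the root, $(v,m)$ has conditional law $\gamma_h$ at every node $h$ reached.

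(c) Prices vanish at rest nodes. If every path from $h$ begins with $R$ rest nodes, then $\|U_h\|_\infty\le(1-\kappa)^RB_0$. If the $R$ nodes just before $h$ are rest nodes, then $\|\mu_h-\pi_d\|\le(1-\kappa)^R$.

*Proof:* See Appendix B. □

The buyer's choices will depend on past prices, while prices depend on her future choices. The next lemma resolves this circularity.

**Lemma 3.** Take finitely many one-owner trees, each with a datum, a root law and targets as in Definition 3. Let their chance probabilities depend continuously on countably many lotteries $\alpha_k$, each over a finite set of options. Suppose that each option is *permitted* on a closed set of price arrays, in the product topology. Suppose also that every price array permits at least one option of each lottery. Then there are lotteries and shadow systems, with $U=0$ at all leaves, such that only permitted options have positive probability.

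*Proof:* See Appendix C. □

On a block pruned to $\nu$, take the conditional message probabilities of $\nu$ as targets. Call a shadow system *ideal* if its root law is $\pi_d$ and $U=0$ at the leaves. Such a system exists by Lemma 3.

**Lemma 4.** Ideal prices are unique. Their sum $Y_d^\nu$ along the realized path satisfies $\mathbb E_\nu Y^\nu_d=C_d(\nu)$. Suppose that a sequence of shadow systems on the same pruned block has targets tending to those of $\nu$, root laws tending to $\pi_d$, and leaf functions tending uniformly to $0$. Then its prices tend to the ideal prices.

*Proof:* See Appendix D. □

Write $Y^\nu=(Y^\nu_d)_{d\in\mathbb D}$. The observation of Section 3.2 now extends to every block.

**Proposition 2.** For every block and every $\lambda\in\mathbb R^{\mathbb D}$, the function $\langle\lambda,C(\cdot)\rangle$ has a maximizer. If $\nu$ is a maximizer, then
$$\mathbb E_{\nu'}\langle\lambda,Y^\nu\rangle=\langle\lambda,C(\nu)\rangle$$
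for every law $\nu'$ on the block pruned to $\nu$.

*Proof:* See Appendix E. □

### 5.2 Settling the Accounts

Fix a finite family of blocks of length at most $L$, and a number $r_0>0$. Let $\mathcal H$ be the convex hull of the vectors $C(\nu)$ over all laws on these blocks. Put $Z=LB\sqrt{|\mathbb D|}$. This bounds the norm of every point of $\mathcal H$, and of every vector of prices summed over a block.

Let $\Lambda$ be a finite $r_0/(16Z)$-net of the unit sphere. For each $\lambda\in\Lambda$, choose a block of the family and a law $\nu_\lambda$ such that $C(\nu_\lambda)$ maximizes $\langle\lambda,\cdot\rangle$ on $\mathcal H$. Define a function of the leaf by
$$\xi_\lambda=\langle\lambda,Y^{\nu_\lambda}-C(\nu_\lambda)\rangle .$$
Then $|\xi_\lambda|\le2Z$. By Proposition 2,
$$\mathbb E\,\xi_\lambda=0\quad\text{under every strategy on the pruned block.}\tag{4}$$

A *round in direction $\lambda$* consists of $R$ rest periods, this pruned block with the targets of $\nu_\lambda$, and $R$ more rest periods. Suppose that the round lies in a larger tree that carries a shadow system for each datum. Let $Y$ be the vector of their prices summed over the round. By Lemmas 2(c) and 4, we can fix $R\ge1$, independently of the larger tree, so that
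$$|Y-Y^{\nu_\lambda}|\le r_0/4\quad\text{for all }\lambda\in\Lambda\text{ and all outcomes.}\tag{5}$$
The *credit* for the round is $\hat Y=Y-\xi_\lambda\lambda$.

**Lemma 5.** Let $\mathbb B(y,2r')\subseteq\mathcal H$ with $r'\ge r_0$. Let $s\ge2+(4Z/r_0)^2$ and $|z-sy|\le sr'$. If $\lambda$ maximizes $\langle\cdot,z-sy\rangle$ on $\Lambda$, then every outcome of the round satisfies
$$|z-\hat Y-(s-1)y|\le(s-1)r'.$$

*Proof:* See Appendix F. □

Lemma 5 needs a hull with nonempty interior. This is the only place where Assumption 2 is used. Since $\mathbb R^{\mathbb D}$ has finite dimension, a finite set $\Omega$ of sequences $w$ already forces $\lambda=0$ in that assumption. Pad these sequences with leading zeros to a common length.

The *probe block* starts with a rest period in which chance draws $w\in\Omega$ uniformly. The levels in $w$ are then applied. In the last period the owner chooses between the levels $0$ and $\epsilon^*$. If he chooses $\epsilon^*$ with probability $q_w$ after $w$, his least expected loss is
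$$\text{const}_d+\frac{x(\epsilon^*)}{|\Omega|}\sum_{w\in\Omega}\int_0^{q_w}Q_d^w .$$
No nonzero linear combination of these functions of $(q_w)$ is constant. So the hull for the probe block contains a ball $\mathbb B(b,2r)$ with $r>0$.

From now on $r_0=r/2$. Let $L_1$ be the length of a round for the family that consists of the probe block alone. The quantities $b$, $r$ and $L_1$ depend only on $V$, $\mathcal E$ and the kernels.

### 5.3 The Market

**The main block.** Cut the plan $P$ into $N'=\lceil T/(L-1)\rceil$ segments of length $L-1$, padding the last with rest periods. The *main block* has length $L$. Its first period is a rest period, in which the buyer draws a segment uniformly. She also draws a public history at the start of that segment, from its law under $P$. The segment is then played from this history.

The available messages are those that $P$ uses, and the targets are their probabilities under $P$. A departure in $P$ becomes an ordinary message, after which the record is omitted for the rest of the block. Treating the other owners' messages as chance moves gives a one-owner block $\mathcal T_i$ with a law $\nu_i^*$. Put $C^*_i=C(\nu_i^*)$.

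**Parameters.** With $Z=LB\sqrt{|\mathbb D|}$, set
$$a=\Big\lceil\frac{4B\sqrt{|\mathbb D|}}{r}\Big\rceil,\quad N=\Big\lfloor\frac{T}{L+2aL_1}\Big\rfloor,\quad S=aN,\quad s_0=2+\Big\lceil\Big(\frac{4Z}{r_0}\Big)^2\Big\rceil .$$
If $A$ is large enough, the hypothesis of Theorem 1 gives
$$L\ge2aL_1,\qquad N\ge\frac{T}{3L}\ge\max(L,s_0).\tag{6}$$
Owner $i$ has a public *balance* $z_i\in\mathbb R^{\mathbb D}$, which starts at $NC_i^*+Sb$.

**Main phase.** The main block is run up to $N$ times. Let $Y_{i,j}\in\mathbb R^{\mathbb D}$ be the vector of owner $i$'s shadow prices summed over the $j$th run. It is subtracted from $z_i$. Put
$$\zeta_k=\max_i\Big|\sum_{j\le k}Y_{i,j}-kC_i^*\Big|.$$
After run $k<N$, continuing is permitted if $\zeta_k\le Sr/2$. Interrupting the phase is permitted if $\zeta_k\ge Sr/2$.

**Settlement.** Suppose that the main phase ends after $k$ runs. Each owner gets a counter $s$, which starts at $\bar s=N-k+S$. Put
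$$y_i=\frac{(N-k)C_i^*+Sb}{\bar s},\qquad r'=\frac{Sr}{\bar s}\ge r_0 .$$
Owner $i$ now plays rounds. A direction is permitted if it maximizes $\langle\cdot,z_i-sy_i\rangle$ on $\Lambda$, and it is drawn in the first rest period. After the round, $(z_i,s)$ becomes $(z_i-\hat Y,s-1)$.

Whenever $s$ falls to $s_0-1$, a lottery is held. With probability $1/s_0$, the balance is set to $0$ and his settlement ends. Otherwise $z_i$ is multiplied by $s_0/(s_0-1)$ and $s$ is reset to $s_0$.

The rounds depend on how the main phase ended.

- If $k=N$, the family consists of the probe block. All owners settle simultaneously, sharing the draws of $w$ and the lotteries.
- If $k<N$, the owners settle one at a time while the others rest. The family for owner $i$ consists of the probe block and $\mathcal T_i$. The buyer performs its chance moves herself.

Both cases use only feasible allocations.

**Closing.** The market closes when all settlements have ended. Owner $i$ then receives
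$$\rho_i=\max_d\,(NC^*_{i,d}+Sb_d)+Sr+4Z.\tag{7}$$
An owner who leaves forfeits this fee. The buyer then omits his record and draws his messages from his targets.

**Consistency.** Consider the tree of histories without departures, with all of the buyer's options included. Neither this tree nor its targets depend on prices. Balances are continuous functions of finitely many prices, so the permission rules meet the hypotheses of Lemma 3. Apply that lemma to one copy of the tree for each pair $(i,d)$, with root law $f_d^0$ and with the other owners' messages as chance moves. It supplies the prices and the buyer's lotteries over options. Lemma 2(b) supplies the strategies $\chi_{i,d}$. This completes the definition of the market.

## 6 Optimal Market Design and the Role of Stopping

**Theorem 2.** Suppose Assumptions 1 and 2 hold. There is a constant $A'$, depending only on $V$, $\mathcal E$ and the kernels, such that for all $n$ and all $T\ge3$,
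$$\Phi_T-A'(n+\bar g)\,T^{2/3}\log^{1/3}(nT)\le\mathrm{OPT}_T\le\Phi_T .$$
The lower bound is achieved with fixed fees. If preferences are memoryless, then $\Phi_T=T\phi$, where
$$\phi=\sup_\psi\Big\{\mathbb E\,g(\mathbf e)-\sum_i\max_d\mathbb E\big[Q_d(c_i)\,x(e_i)\big]\Big\}.\tag{8}$$
Here $c_1,\dots,c_n$ are independent and uniform on $[0,1]$, and $\mathbf e\sim\psi(c_1,\dots,c_n)$. The supremum is over randomized rules that are constant on the cells of a product of finite interval partitions.

*Proof:* See Appendix H. □

In (8), the buyer observes the intrinsic shocks for free and learns nothing about the instrumental kernels. The next theorem shows that a bound on the duration can remove this advantage entirely. Let $\bar Q_d=\int_0^1Q_d$.

**Theorem 3.** Suppose that Assumption 1 holds, preferences are memoryless, and
$$(Q_d(q))_{d\in\mathbb D}\notin\operatorname{span}\{\mathbf 1,\bar Q\}\quad\text{for all }q\in(0,1).\tag{9}$$
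Take any silent DIC market whose duration is bounded by some constant, with arbitrary payments. At every history reached, all messages that owner $i$ sends with positive probability give the same conditional expectation of $x(e_{i,t})$. The profit is at most
$$T\max_{\mathbf e}\Big\{g(\mathbf e)-\max_d\bar Q_d\sum_ix(e_i)\Big\}.$$

*Proof:* See Appendix I. □

When $|\mathbb D|\ge4$, condition (9) asks a curve to avoid a subspace of codimension at least two.

**Example.** Let $n=1$, $V=[0,1]$, $\mathcal E=\{0,\log2\}$ and $g(\log 2)=1/2$. Take memoryless preferences with
$$Q_0(q)=q,\qquad Q_k(q)=q+\tfrac12q^k(1-q)\quad(k=1,2,3).$$
These polynomials have derivatives at least $1/2$ and have distinct degrees, so Assumptions 1 and 2 hold.

To check (9), subtract coordinate $0$ from the others. A violation would make $(1,q,q^2)$ proportional to $(1/6,1/12,1/20)$. This requires both $q=1/2$ and $q^2=3/10$, which is impossible. Since $\max_d\bar Q_d=7/12>1/2$, no silent DIC market of bounded duration makes a positive profit.

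On the other hand, $Q_d(q)\le3q/2$. Using the record when $c_1\le1/3$ therefore gives $\phi\ge1/6-1/12=1/12$. By Theorem 2, $\mathrm{OPT}_T\ge T/12-o(T)$.

A hard deadline is possible if a small incentive error is tolerated.

**Corollary 1.** In the market of Theorem 1, end the market after $T$ periods, without payment, if it has not closed. The resulting market is silent. Before observing his first preference, owner $i$ expects to gain at most $\eta\rho_i$ from any deviation, whatever his datum.

*Proof:* Truncation preserves silence. Any deviation earns what it would earn in the original market if it were followed by leaving after $T$ periods. This is at most the original equilibrium payoff. The prescribed strategy falls short of that payoff by at most $\eta\rho_i$. □

## 7 Conclusion

Under Assumptions 1 and 2, a dynamic market can respond to evolving preferences while its public history reveals nothing about the data behind them. Strategic owners who are free to leave do asymptotically as well as obedient ones, and a fixed fee is enough. In general this requires a closing time with no deterministic bound.

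The construction has limitations. It needs known kernels and finitely many data values. It uses a fixed point, so it does not give an efficient algorithm. Silence concerns the prescribed equilibrium, which may randomize at ties. We bound the probability of an overrun and include its losses, but we give no explicit bound on its length. We do not claim that the exponent $2/3$ is optimal.

**Table 1: Summary of Notations**

| Symbol | Meaning |
|---|---|
| $K_{d,e}$, $\pi_d$ | instrumental kernel; its invariant law at level $0$ |
| $\nu$, $C(\nu)$ | law on a block; vector of least expected losses |
| $p_h$, $U_h$, $\gamma_h$ | shadow prices; shadow value; law of preference and message |
| $Y$, $Y^\nu$, $\hat Y$ | summed shadow prices; summed ideal prices; credit |
| $L$, $N$ | length and maximal number of main blocks |
| $z_i$, $s$, $\rho_i$ | balance; settlement counter; fixed fee |
| $\Phi_T$, $\mathrm{OPT}_T$ | benchmark profit; optimal silent DIC profit |

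## Appendix A: Proof of Proposition 1

Given $h$, composition bounds the likelihood ratio of the outputs by $\exp(\sum_te_{i,t})$. So silence implies (1).

Conversely, fix $\mathbf d$ and $\mathbf d'$ that differ in record $i$. Let each algorithm that uses record $i$ output one bit. The bit is $1$ with probability $\exp(\epsilon_t)/(1+\exp(\epsilon_t))$ if the record equals $d_i$, and with probability $1/(1+\exp(\epsilon_t))$ otherwise. Let all other algorithms output $1$.

Given $h$, the all-ones output has likelihood ratio exactly $\exp(\sum_te_{i,t})$. Hence (1) gives $\Pr_{\mathbf d}(h)\le\Pr_{\mathbf d'}(h)$, and symmetry gives equality. Changing one record at a time proves silence. □

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Fix a strategy that induces $\nu$ from the initial law $\mu'$, and let the true initial law be $\mu$. The owner privately draws $\tilde v_0\sim\mu'$ and applies the strategy to a fictitious path $\tilde v$.

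After level $e$ is used, he observes $v_{t+1}$. He draws $\tilde v_{t+1}$ from its conditional law under a maximal coupling of $K_{d,e}(\cdot\mid v_t)$ and $K_{d,e}(\cdot\mid\tilde v_t)$. The fictitious path and the public history have the same joint law as in the original problem, so $\nu$ is induced.

Since $\Pr(v_t\ne\tilde v_t)\le(1-\kappa)^t$, the expected loss changes by at most $\bar v\bar x/\kappa=B_0$. Exchanging $\mu$ and $\mu'$ completes the proof. □

**Lemma 2.** (a) We have $|U_h|\le B_0$ and $|J_h|\le2B_0$. Each message has positive target probability, so it gives equality in (S2) for some $v$.

(b) The conditional drift of $X$ is $p_h(m)+J_h(v,m)-U_h(v)\le0$. Let $\chi$ draw $m$ from $\gamma_h(\cdot\mid v)$, modified on a $\mu_h$-null set so that it always selects a maximizer. Its drift is zero. The claim about conditional laws follows from (S1), by induction on the depth.

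(c) At a rest node, $U_h=p_h+\sum_{h'}\sigma(h'\mid h)K_{d,0}U_{h'}$. Integrating against $\pi_d$ gives $p_h=0$. The kernel $K_{d,0}$ contracts oscillations and total variation distances by the factor $1-\kappa$. Both estimates follow, because $U_h$ has mean zero under $\pi_d$. □

## Appendix C: Proof of Lemma 3

We use two standard results.

- *Kakutani–Fan–Glicksberg* [19]. Let a correspondence map a nonempty compact convex subset of a locally convex Hausdorff space to itself. If it has a closed graph and nonempty convex values, it has a fixed point.
- *Kantorovich duality* [20, Theorem 5.10]. Let $M$ be finite, let $J$ be continuous on $V\times M$, and fix marginals on $V$ and $M$, the latter with full support. Then there are $p\in\mathbb R^M$ and a coupling under which $m$ almost surely maximizes $p(m)+J(v,m)$.

The domain is a countable product. It has a simplex for each $\alpha_k$, and three factors for each inner node of each tree:

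- the probability measures on $V\times M(h)$ with second marginal $\nu(\cdot\mid h)$, in the weak topology;
- the cube $[-B,B]^{M(h)}$;
- the set $\mathcal U_d$.

This domain is compact, convex and metrizable. Each of its points determines all $\mu_h$ and $J_h$ by the formulas in Definition 3, with $U=0$ at the leaves. The measure $\mu_h$ is weakly continuous in the point, because the targets are fixed and positive. The function $J_h$ is continuous in the point in the supremum norm.

Map a point to the set of all $(\alpha',\gamma',p',U')$ in the domain with the following properties. Each $\alpha'_k$ is supported on options permitted by the original prices. At each inner node, $\gamma'_h$ has first marginal $\mu_h$, and
$$U'_h\ge p'_h+J_h,\qquad\int U'_h\,d\mu_h=\sum_m\nu(m\mid h)\,p'_h(m)+\int J_h\,d\gamma'_h .$$

These conditions are linear in the primed variables, so the values are convex. The graph is closed, by the continuity just noted and because the permission sets are closed.

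It remains to show that the values are nonempty. Take $\gamma'_h$ and $p'_h$ from duality, and put $U'_h=\max_m(p'_h+J_h)$. Shift $p'_h$ by a constant so that $\int U'_h\,d\pi_d=0$. Each $J_h(\cdot,m)$ satisfies (3), since the functions $U_{h'}$ have oscillation at most $B_0$. Hence the maximum satisfies (3), and $U'_h\in\mathcal U_d$. The argument for Lemma 2(a) gives $|p'_h|\le B$.

A fixed point satisfies (S1) and (S2), and uses only permitted options. □

## Appendix D: Proof of Lemma 4

In an ideal system, $\mathbb EX_0=0$. By Lemma 2(b), the expected sum of prices is at most the expected loss under every strategy, with equality under $\chi$. Since $\chi$ induces $\nu$, it attains $C_d(\nu)$, and the expected sum of prices under $\nu$ equals $C_d(\nu)$.

Now take two ideal systems $(\gamma,p,U)$ and $(\gamma',p',U')$. By the preceding paragraph, the strategy $\chi$ of the first has zero expected total drift in the second. Every node of the pruned block has positive probability. So each $\gamma_h$ gives equality in (S2) for both systems.

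We use backward induction. If $U=U'$ at all children of $h$, then $J_h=J'_h$. Hence
$$U_h(v)-U'_h(v)=p_h(m)-p'_h(m)\quad\text{on the support of }\gamma_h .$$
This support projects onto all of $V$. The continuous function $U_h-U'_h$ thus takes finitely many values on an interval, so it is constant. Its mean under $\pi_d$ is zero, so it vanishes. Every message occurs in the support, so $p_h=p'_h$.

For the last claim, compactness lets us extract from any subsequence a further subsequence along which all $\gamma_h$, $p_h$ and $U_h$ converge. Conditions (S1) and (S2) pass to the limit, because the limiting targets are positive. The limit is ideal, and uniqueness identifies its prices. □

## Appendix E: Proof of Proposition 2

Let the block have length $L$. For any law $\nu$, extend $Y^\nu_d$ to the deleted leaves by the value $-(L+1)B$. We claim that
$$C_d(\nu')\ge\mathbb E_{\nu'}Y^\nu_d\quad\text{for every law }\nu',\text{ with equality at }\nu'=\nu.\tag{10}$$

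Take a strategy that induces $\nu'$. Stop the supermartingale $X$ of the ideal system for $\nu$ just before the first deleted message, or at the leaf if there is none. On every path, $Y_d^\nu$ minus the total loss is at most the stopped value of $X$, because losses are nonnegative. The stopped value has expectation at most $0$. This proves the inequality. The equality is part of Lemma 4.

Applying (10) in both directions gives
$$|C_d(\nu)-C_d(\nu')|\le(L+1)B\,\|\nu-\nu'\|_1 .$$
So $C$ is continuous on the polytope of laws, and a maximizer $\nu$ exists.

Let $\nu'$ be a law on the block pruned to $\nu$. For small $\theta$ of either sign, $\nu_\theta=\nu+\theta(\nu'-\nu)$ is a law with the same support as $\nu$. By (10),
$$\theta(\mathbb E_{\nu'}-\mathbb E_\nu)Y_d^\nu\le C_d(\nu_\theta)-C_d(\nu)\le\theta(\mathbb E_{\nu'}-\mathbb E_\nu)Y_d^{\nu_\theta}.$$
Lemma 4 gives $Y^{\nu_\theta}\to Y^\nu$. Therefore $\theta\mapsto C(\nu_\theta)$ is differentiable at $0$, with derivative $\mathbb E_{\nu'}Y^\nu-C(\nu)$. Since $\nu$ is a maximizer, this derivative is orthogonal to $\lambda$. □

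## Appendix F: Proof of Lemma 5

Put $u=z-sy$. We have $|\hat Y-y|\le4Z$. By (5) and the choice of $\nu_\lambda$,
$$\langle\lambda,\hat Y-y\rangle=\langle\lambda,C(\nu_\lambda)-y\rangle+\langle\lambda,Y-Y^{\nu_\lambda}\rangle\ge2r'-r_0/4 .$$
If $u\ne0$, then $\lambda$ is a nearest point of $\Lambda$ to $u/|u|$, so it is within $r_0/(16Z)$ of it. It follows that $\langle u,\hat Y-y\rangle\ge\frac32r'|u|$, and this also holds for $u=0$. Hence
$$|u-(\hat Y-y)|^2\le|u|^2-3r'|u|+16Z^2 .$$

The right side is convex in $|u|\in[0,sr']$. Its values at the endpoints are $16Z^2$ and $(s^2-3s)r'^2+16Z^2$. Both are at most $(s-1)^2r'^2$, because $16Z^2\le(s-2)r'^2$. □

## Appendix G: Proof of Theorem 1

**Step 1: Silence.** By Lemma 2(b) and the factorization in Section 4.3, the message of owner $i$ has its target law at every history, whatever his datum. The buyer's lotteries do not depend on the data. So the market is silent.

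These conditional laws are unaffected by the strategy of any other owner. A departed owner is simulated from the same targets. Thus each owner faces exactly the one-owner tree for which his shadow system was constructed.

**Step 2: Balances are bounded under every strategy.** One main block changes $\zeta$ by at most $2Z$. By (6),
$$Sr/2\ge2NB\sqrt{|\mathbb D|}\ge2Z .$$
The permission rule therefore gives $\zeta_k\le Sr$ throughout the main phase. At its end, $|z_i-\bar sy_i|\le Sr=\bar sr'$. Moreover,
$$\mathbb B(y_i,2r')=\frac{N-k}{\bar s}\,C_i^*+\frac S{\bar s}\,\mathbb B(b,2r)$$
lies in the hull for the family used in the settlement.

Lemma 5 now shows that every round preserves the inequality $|z_i-sy_i|\le sr'$. This includes simultaneous rounds. There, other owners have a choice of message only in the last period of the probe block. Averaging over their messages replaces each leaf function by a convex combination with the same bound, so (5) still holds.

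A lottery either scales $z_i$ and $s$ equally or sets $z_i=0$. The counter never exceeds $\bar s$, since $\bar s\ge S\ge s_0$. As $y_i\ge0$, the balance always satisfies
$$z_{i,d}\le NC^*_{i,d}+Sb_d+Sr.\tag{11}$$

Each settlement has at most $\bar s$ rounds plus a geometric number of further rounds. So $\mathbb E\tau<\infty$ from every history and under every strategy.

**Step 3: Expected shadow payments cannot be manipulated.** Let owner $i$ use any strategy that never leaves. Consider his balance plus the vector of all his shadow prices so far, observed after each main block, round and lottery.

A main block leaves this vector unchanged, and so does resting while others settle. A round changes it by $\xi_\lambda\lambda$, which has mean zero by (4). A lottery preserves its mean. It is therefore a martingale with bounded increments.

The final balance is zero. By optional stopping, the expected sum of future shadow prices at the start of any main block or round equals $z_i$, whatever the owner does.

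Now let $h$ be a node inside a main block or round that began with balance $z_i$. The expected sum of future shadow prices is
$$\Pi_i(h)=z_i-(\text{prices since that beginning})+\mathbb E[\xi_\lambda\lambda\mid h],$$
where the last term is absent in a main block. This term does not depend on the continuation strategy either. Otherwise, changing $\nu_\lambda$ only below $h$, which it reaches with positive probability, would contradict (4). So $\Pi_i(h)$ is independent of the owner's strategy, and $\Pi_{i,d}(h)\le z_{i,d}+3Z$.

**Step 4: DIC.** Fix owner $i$ with datum $d$, at node $h$ and with preference $v$. By Lemma 2(b), optional stopping and Step 3, every strategy that never leaves satisfies
$$\mathbb E[\text{future loss}]\ge\Pi_{i,d}(h)-U_h(v),\tag{12}$$
with equality for $\chi_{i,d}$. The fee is constant, so $\chi_{i,d}$ is optimal among these strategies.

By (7) and (11), the right side of (12) is at most $\rho_i$. So following $\chi_{i,d}$ gives a nonnegative continuation payoff at every $(h,v)$. In any strategy, leaving can thus be replaced by following $\chi_{i,d}$, without lowering the payoff. This proves DIC.

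**Step 5: Losses and fees.** Condition on the segment and the history drawn in the main block. Under $P$, the owner induces the target law on that segment from some initial law of his preference. By the Markov property, his earlier private history serves only as private randomization. Applying Lemma 1 and averaging over the draw gives
$$C^*_{i,d}\le C^P_{i,d}/N'+B_0 .$$
Since $N\le T/L\le N'$, we get $NC^*_{i,d}\le C^P_{i,d}+B_0T/L$. Also $S$ and $Z$ are $O(T/L)$. This proves (i).

By (12) at the root, the expected total loss is at most $NC^*_{i,d}+Sb_d+B_0$. This proves (ii).

**Step 6: Duration.** Consider a main block that starts at $h$. The shadow values at both of its ends are bounded by $B_0$. Apply Lemma 2(b) to all strategies that induce $\nu_i^*$, and to $\chi_{i,d}$ in particular. This gives
$$\big|\mathbb E[Y_{i,j,d}\mid h]-C_d(\nu^*_i;\mu_h)\big|\le2B_0 .$$
By Lemma 1, this conditional mean is within $B$ of $C^*_{i,d}$.

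An interruption requires $\zeta_k\ge2NB\sqrt{|\mathbb D|}$. So for some $(i,d)$, the sum of the conditionally centered variables $Y_{i,j,d}$ must reach $NB$ in absolute value. Each of these variables lies in an interval of length $2LB$. The maximal Azuma–Hoeffding inequality gives
$$\Pr(\text{interruption})\le2n|\mathbb D|\exp\big(-N/(2L^2)\big).$$

Without an interruption, the settlement takes more than $2S$ rounds with probability at most $(1-1/s_0)^S$. If it takes at most $2S$ rounds, then $\tau\le NL+2SL_1\le T$.

We have $S\ge N\ge T/(3L)$ and $s_0=O(L^2)$. So the two probabilities sum to at most $\eta$ when $A$ is large. This proves (iv).

**Step 7: Benefit.** Each of the $N$ main blocks lies within the first $T$ periods and is run with probability at least $1-\eta$. Given that it is run, its expected benefit is $G^P/N'$. Finally,
$$1-\frac N{N'}\le\frac{2aL_1+1}{L-1}+\frac{2L}T\le\frac AL$$
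when $A$ is large. Since $g\ge0$, this proves (iii). □

## Appendix H: Proof of Theorem 2

In a silent DIC market, the expected payment to owner $i$ does not depend on his datum. He can leave at once, so this payment covers his expected loss for every datum. The first $T$ periods form a silent plan, and later periods add only losses. Hence $\mathrm{OPT}_T\le\Phi_T$.

For the lower bound, take $L=\lfloor(T/(A\log(nT)))^{1/3}\rfloor$. If $L\ge A$, apply Theorem 1 to a nearly optimal plan. Then $\eta\le A/T$ and $G^P\le\bar gT$, which gives the bound. If $L<A$, then $T/\log(nT)$ is bounded by a constant. For large $A'$ the asserted lower bound is then negative, and the market that does nothing meets it.

Now let preferences be memoryless. Given $\psi$, let each owner announce, in each period, the interval that contains his intrinsic shock. This is a silent plan, so $\Phi_T\ge T\phi$.

Conversely, fix a silent plan and a history $h$ that it reaches. Let $x_i(m)$ be the conditional expectation of $x(e_{i,t})$ when owner $i$ sends $m$. Order his messages by decreasing $x_i(m)$. Assign them consecutive intervals of $[0,1]$ of lengths $\nu_i(m\mid h)$.

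Let $\psi_h$ convert each $c_i$ into the corresponding message and then apply the buyer's lottery at $h$. The law of the allocation is unchanged. For each datum, this pairing of low preferences with high $x_i(m)$ minimizes $\mathbb E[v\,x_i(m)]$ among couplings with the same marginals, by the rearrangement inequality. So no expected loss increases.

Average the rules $\psi_h$ over a uniform period and its history. The result is an admissible rule in (8). Its value is at least $1/T$ times the value of the plan in (2). □

## Appendix I: Proof of Theorem 3

Fix owner $i$, and count leaving as a message. Restrict the market to the histories and messages that have positive probability. By silence, this is the same finite one-owner tree for every datum. Let $W_d(h)$ be the optimal continuation payoff in this tree, before the current preference is seen. The prescribed strategy is optimal at the start, so it makes optimal choices almost surely at every node.

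We show by backward induction that $W(h)$ lies in $E=\operatorname{span}\{\mathbf 1,\bar Q\}$. At the leaves, $W=0$.

At an inner node, message $m$ yields the payoff $u_d(m)-v\,x_i(m)$. Here $x_i(m)$ is the conditional expectation of $x(e_{i,t})$, and $u_d(m)$ is the expected current payment plus the expected continuation value. By induction, $u(m)\in E$. Every message is sometimes optimal for every datum. So messages with equal $x_i(m)$ have equal vectors $u(m)$.

Suppose that $x_i$ takes more than one value. Let $x_i(m_1)>x_i(m_2)$ be the two largest values, and let $q\in(0,1)$ be the total probability of the messages with the largest value. By silence, $q$ does not depend on the datum.

The optimal value of $x_i(m)$ is nonincreasing in $v$, and each value is chosen with positive probability. So datum $d$ switches from the largest value to the second largest exactly at $v=Q_d(q)$, and he is indifferent there. Thus
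$$(Q_d(q))_{d\in\mathbb D}=\frac{u(m_1)-u(m_2)}{x_i(m_1)-x_i(m_2)}\in E,$$
which contradicts (9). Hence $x_i$ is constant at $h$, and $W(h)=u(m)-x_i(m)\bar Q\in E$. This completes the induction.

It follows that the expected loss of datum $d$ is $\bar Q_d\,\mathbb E\sum_tx(e_{i,t})$. The expected payment covers this loss for every $d$. Summing over owners and dropping the periods $t\ge T$ gives the bound on profit. □
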